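# Tight Bounds for the Adaptive Coreset Construction of StreamKM++

Claude

*Autonomous unpublished manuscript*

We determine the worst-case accuracy of AdaptiveCoreset, the construction on which Ackermann et al. (2012) base the algorithm StreamKM++. It draws $m$ of the $n$ input points in $\mathbb R^d$ by $k$-means++ seeding and weights each by the size of its Voronoi cell. Its authors proved a size bound that is logarithmic in $n$ and exponential in $d$, and suggested that the true dependence on $d$ may be better. We show that order $k\varepsilon^{-d}\log n$ samples are necessary for the output to be a $(k,\varepsilon)$-coreset, which matches the best known upper bound.

Clustering requires fewer samples. The size at which an optimal solution for the weighted sample is a $(1+\varepsilon)$-approximation for the input is of order
$$k\,\varepsilon^{-d}\cdot\min\{\varepsilon^{-2},\ (\log n)^{2/(d+2)}\},$$
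which is bounded independently of $n$. Both sizes are tight up to multiplying $\varepsilon$ by an absolute constant. The results concern one run of the construction and hold with probability $9/10$. The lower bounds use multisets and assume that $m/k$ exceeds an absolute constant and $n\ge m^4$. The second one also assumes $k\ge4$.

Additional Key Words and Phrases: Clustering, coresets, $k$-means++, lower bounds

## 1. INTRODUCTION

A common way to cluster a large dataset is to compress it into a few weighted points and to cluster those. For the $k$-means objective, Ackermann et al. [2012] proposed a particularly simple compression. They continue the seeding procedure of Arthur and Vassilvitskii [2007] for $m\gg k$ steps and move every input point to its nearest sample. This construction is called AdaptiveCoreset. A faster heuristic version of it, the coreset tree, is the main subroutine of StreamKM++.

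Ackermann et al. proved that AdaptiveCoreset returns a $(k,\varepsilon)$-coreset with constant probability for
$$m=(d/\varepsilon)^{O(d)}\cdot k\log n\cdot\log^{d/2}(k\log(n)/\varepsilon).$$
Their experiments gave good clusterings with far fewer samples, and they remarked that the bound need not be tight. There are two reasons to suspect this. First, their proof adds up the absolute errors of the individual points, whereas the errors of a random sample might cancel. Second, the experiments measure the quality of the resulting clustering, and an error that is the same for all solutions does not affect that quality.

In this article, we settle both points. In the worst case, the errors do not cancel. However, much of the error is common to all solutions, and we determine how much remains.

### 1.1. Related Work

The closest earlier work is that of Bhattacharya and Jaiswal [2017]. Using the bicriteria guarantees for $k$-means++ [Aggarwal et al. 2009; Wei 2016], they reduced the sufficient coreset size to $O(1/\varepsilon)^d\,k\log n$. They also gave a corresponding lower bound on the number of centers needed to bring the cost down to $\varepsilon^2$ times the optimal $k$-means cost. This limits the method of proof but not the algorithm, since a sample can be a good coreset although the points move far.

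Other constructions give much smaller coresets. Har-Peled and Kushal [2007] removed the dependence on $n$, and importance sampling achieves size $\tilde O(\min\{k^{3/2}\varepsilon^{-2},k\varepsilon^{-4}\})$ in every dimension [Cohen-Addad et al. 2022]. Our lower bounds therefore cannot follow from lower bounds for general coresets. Coresets with an additive offset are due to Feldman et al. [2013]. Schwiegelshohn and Sheikh-Omar [2022] observed experimentally that summaries of very different distortion lead to clusterings of almost equal cost.

### 1.2. Our Contribution

Throughout, $\log$ denotes the binary logarithm, $n\ge2$, and
$$\gamma=\min\Big\{1,\Big(\frac{k\log n}{m}\Big)^{1/d}\Big\},\qquad \eta=\Big(\frac{\gamma^2k}{m}\Big)^{1/(d+2)}.$$
All constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute. In particular, they do not depend on $d$. If $m/k$ exceeds an absolute constant and $n\ge m^4$, we obtain the following worst-case bounds over multisets, at confidence $9/10$.

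| Guarantee | Relative error | Size at which $\gamma$ or $\eta$ equals $\varepsilon<1$ |
|---|---|---|
| Coreset | $\Theta(\gamma)$ | $k\varepsilon^{-d}\log n$ |
| Coreset with offset ($k\ge4$) | $\Theta(\eta)$ | $k\varepsilon^{-d}\min\{\varepsilon^{-2},(\log n)^{2/(d+2)}\}$ |
| Optimal clustering of the sample ($k\ge4$) | $\Theta(\eta)$ | $k\varepsilon^{-d}\min\{\varepsilon^{-2},(\log n)^{2/(d+2)}\}$ |

The upper bound in the first row is that of Bhattacharya and Jaiswal. To our knowledge, the other five bounds are new. The upper bounds need neither $n\ge m^4$ nor $k\ge4$, and they also hold when $d\ge 1$ is a bound on the doubling dimension of the input.

The lower bounds (Section 3) rest on a bias of the sampling process. Consider two nearby locations of unequal weight. If the lighter one is sampled first, the heavier one soon follows, but in the opposite order the wait is longer. Mass therefore drifts toward the heavier location, and we can align the drift of many such pairs. The exponents $d+2$ and $2/(d+2)$ arise because points spread over many distance scales can attract most of the samples without influencing the clustering.

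The upper bound (Section 4) uses the fact that, after subtracting the cost of an optimal solution, any $k$ centers are sensitive to movement in essentially only $2^{O(d)}k$ regions, however many scales the input has. Section 5 transfers the lower bounds to data streams. We do not analyze the coreset tree. We also make no attempt to optimize constants, so the results do not contradict the experiments with $m=200k$.

## 2. PRELIMINARIES

### 2.1. Clustering and Coresets

Let $P$ be a multiset of $n$ points in $\mathbb R^d$. Sums and cardinalities count multiplicities. We write $\mathrm D$ for Euclidean distance, $\mathrm{cost}(P,C)=\sum_{p\in P}\mathrm D^2(p,C)$, and $\mathrm{cost}^*_j(P)$ for the least cost achievable with at most $j$ centers. We abbreviate $\mathrm{OPT}=\mathrm{cost}^*_k(P)$.

For $S\subseteq P$, let $s_p$ be a point of $S$ nearest to $p$, with ties broken arbitrarily. The *Voronoi weight* $w(s)$ is the number of points $p$ with $s_p=s$. The weighted cost is thus
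$$\mathrm{cost}_w(S,C)=\sum_{p\in P}\mathrm D^2(s_p,C).$$

*Definition 2.1.* The weighted set $S$ is a *$(k,\varepsilon)$-coreset with offset* if there is a $\Delta\in\mathbb R$ such that every set $C$ of at most $k$ centers satisfies
$$|\mathrm{cost}(P,C)-\mathrm{cost}_w(S,C)-\Delta|\le\varepsilon\cdot\mathrm{cost}(P,C).$$
It is a *$(k,\varepsilon)$-coreset* if this holds with $\Delta=0$.

For $\varepsilon<1$, an optimal solution for a coreset with offset is a $\frac{1+\varepsilon}{1-\varepsilon}$-approximation for $P$. Finding it does not require knowledge of $\Delta$.

### 2.2. The Sampling Process

AdaptiveCoreset$(P,m)$ starts with a uniformly random point of $P$. It then repeatedly adds to its sample $S$ a point $p$ chosen with probability proportional to $\mathrm D^2(p,S)$, until $|S|=m$ or $\mathrm{cost}(P,S)=0$. It returns $S$ with Voronoi weights. We use two known facts.

**Lemma 2.2** ([Makarychev et al. 2020, Lemma 4.1 and Theorem 5.1]).

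*(a) Let $Q\subseteq P$ and $\mathrm{cost}(Q,S)>0$. If $p\in Q$ is chosen with probability proportional to $\mathrm D^2(p,S)$, then $\mathbb E[\mathrm{cost}(Q,S\cup\{p\})]\le5\,\mathrm{cost}_1^*(Q)$.*

*(b) If $m\ge2j+1$, the output satisfies $\mathbb E[\mathrm{cost}(P,S)]\le7\,\mathrm{cost}^*_j(P)$.*

As in the exponential race of Makarychev et al. [2020], we run the process in continuous time. The set $S_0$ consists of the first sample, and at time $t$ each point $p$ joins at rate $\mathrm D^2(p,S_t)$. The successive samples have the distribution described above. Hence the output is $S_T$, where $T$ is the first time at which there are $m$ samples, or $T=\infty$ if this never happens.

**Lemma 2.3.** *Suppose that $g$ points of $P$ lie within distance $r\ge0$ of $x$. For all $s,t\ge0$ and $u>0$,*
$$\Pr[\mathrm D(x,S_{s+t})>r+u\mid S_s]\le\exp(-gu^2t).$$

*Proof.* As long as the sample is at distance more than $r+u$ from $x$, each of the $g$ points has rate at least $u^2$. Choosing any of them ends this state. □

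## 3. THE LOWER BOUNDS

**Theorem 3.1.** *There is an absolute constant $A$ such that the following holds for all integers $d,k\ge1$, $m\ge Ak$, and $n\ge m^4$.*

*(a) There is a multiset $P$ of $n$ points in $\mathbb R^d$ for which, with probability at least $9/10$, the output of AdaptiveCoreset$(P,m)$ is not a $(k,\gamma/A)$-coreset.*

*(b) If $k\ge4$, there is a multiset $P$ of $n$ points in $\mathbb R^d$ for which, with probability at least $9/10$, every optimal $k$-means solution $C$ for the weighted output satisfies $\mathrm{cost}(P,C)>(1+\eta/A)\,\mathrm{OPT}$.*

By the remark after Definition 2.1, part (b) also gives the lower bound $\Omega(\eta)$ for coresets with offset. Since $\eta\ge(k/m)^{1/d}$, the ratio in (b) is bounded away from $1$ whenever $m\le2^dk$.

### 3.1. The Bias of the Sample

Let $\mathbf e$ be the first unit vector, and let $K\ge3$ be an absolute constant fixed below. Suppose that $h^{-2}$ is a positive integer. A *dumbbell* of length $h$ consists of $2h^{-2}$ copies of a point $x$, its *heavy end*, and $h^{-2}$ copies of $x-h\mathbf e$, its *light end*. We require all other points of $P$ to be at distance more than $Kh$ from both ends.

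For the output $S$ and a dumbbell $B_i$ with length $h_i$ and heavy end $x_i$, define
$$\Phi_i=h_i\sum_{p\in B_i}\langle s_p-p,\mathbf e\rangle,\qquad \Psi_i=h_i\sum_{p\in B_i}\mathrm D(p,s_p).$$
We have $\Phi_i=1$ if only the heavy end is sampled, $\Phi_i=-2$ if only the light end is sampled, and $\Phi_i=0$ if both are. In these three cases, $\Psi_i\le2$. In every case,
$$|\Phi_i|\le\Psi_i\le3+3\,\mathrm D(x_i,S)/h_i.\tag{1}$$
Call a set $I$ of dumbbells *biased* if $\sum_{i\in I}\Phi_i\ge|I|/20$ and $\sum_{i\in I}\Psi_i\le3|I|$.

**Lemma 3.2.** *There are absolute constants $K$ and $M_0$ with the following property. Let $P$ consist of $N\ge M_0$ dumbbells and of further points at no more than $N/100$ locations, and let $1.65N\le m\le1.7N$. Then $\Pr[T>1/2]\ge0.99$, and every fixed set of at least $M_0$ dumbbells is biased with probability at least $0.98$.*

*Proof.* Until $B_i$ receives a sample, the distances from its two ends to the sample exceed $Kh_i$ and differ by at most $h_i$. Given the past, its first sample therefore falls on the heavy end with a probability $\pi_i=2/(2+z)$, where $|z-1|\le3/K$. Thus $|\pi_i-2/3|\le1/K$. For the initial uniform sample, $\pi_i=2/3$. Afterward, the remaining end has constant total rate, namely $1$ if it is the light end and $2$ if it is the heavy end.

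We may therefore generate the process using mutually independent variables $U_i$, uniform on $[0,1]$, and $E_i$, exponential with mean $1$. If $U_i\le\pi_i$, the heavy end comes first, and the light end follows after a delay $E_i$. Otherwise, the light end comes first, and the delay is $E_i/2$.

Put $L_i=E_i$ if $U_i\le2/3$, and $L_i=E_i/2$ otherwise. The pairs $(U_i,L_i)$ are independent and identically distributed, and
$$\Pr[L_i>t]=\tfrac23\exp(-t)+\tfrac13\exp(-2t).$$

Let $\tau=1/K$. Call $B_i$ *regular* if it receives a sample by time $\tau$ and $|U_i-2/3|>1/K$. In a regular dumbbell, the heavy end comes first exactly if $U_i\le2/3$, and the second end is sampled at a time in $[L_i,L_i+\tau]$.

Let $Y_i=\mathrm D(x_i,S_\tau)/h_i$. Put $Z_i=0$ if $B_i$ is regular, and $Z_i=4+3Y_i$ otherwise. If $B_i$ has a sample at time $\tau$, then $Y_i\le1$, and otherwise $Y_i>K$. Lemma 2.3 gives $\Pr[Y_i>y]\le\exp(-2y^2/K)$. Hence,
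$$\mathbb E[Z_i]\le14/K+\mathbb E\big[(4+3Y_i)\mathbf 1[Y_i>K]\big]=O(1/K).\tag{2}$$

We first locate $T$. Let $t_1=\ln2+\tau$ and $t_2=\ln3$. Then
$$|S_{t_1}|\le\frac N{100}+\sum_i\big(1+\mathbf 1[L_i\le t_1]+Z_i\big),\qquad
|S_{t_2}|\ge\sum_i\big(1+\mathbf 1[L_i\le t_2-\tau]-Z_i\big).$$
The two indicators have means $7/12+O(1/K)$ and $20/27-O(1/K)$. Note that $1.01+7/12<1.6$ and $1+20/27>1.74$. Apply Chebyshev's inequality to the sums of indicators, and Markov's inequality with (2) to $\sum_iZ_i$. For sufficiently large $K$ and $M_0$, we get $|S_{t_1}|<m<|S_{t_2}|$ with probability at least $0.99$. On this event, $1/2<t_1<T\le t_2$.

Now define the independent variables
$$G_i=\mathbf 1[U_i\le\tfrac23,\ L_i>\ln3]-2\cdot\mathbf 1[U_i>\tfrac23,\ L_i>\ln2].$$
Their mean is $\frac23\cdot\frac13-2\cdot\frac13\cdot\frac14=\frac1{18}$. Suppose that $t_1<T\le t_2$. At time $T$, a regular dumbbell with $L_i>\ln3$ has one sampled end, and a regular dumbbell with $L_i\le\ln2$ has two. Together with (1) for the irregular dumbbells, this gives
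$$\Phi_i\ge G_i-Z_i,\qquad\Psi_i\le2+Z_i\qquad\text{for all }i.$$
Fix $I$ with $|I|\ge M_0$. For sufficiently large $K$ and $M_0$, the inequalities of Chebyshev and Markov show that, with probability at least $0.99$,
$$\sum_{i\in I}G_i\ge\big(\tfrac1{18}-\tfrac1{400}\big)|I|\quad\text{and}\quad\sum_{i\in I}Z_i\le\tfrac1{400}|I|.$$
Since $\frac1{18}-\frac1{200}>\frac1{20}$, the lemma follows. □

### 3.2. Construction of the Instances

We place dumbbells at geometrically varying scales, with weights that equalize their costs. Bhattacharya and Jaiswal [2017] weight their points in the same way.

Let $q=k$ for part (a) and $q=\lfloor k/4\rfloor$ for part (b). Put
$$\nu=\lfloor0.6\,m/q\rfloor,\qquad N=q\nu,\qquad J=\min\{\nu,\lfloor(\log n)/4\rfloor\},\qquad M=\lceil\nu/J\rceil,\qquad W=m4^J.$$
For sufficiently large $A$, we have $1.65N\le m\le1.7N$, $k\le N/100$, and $\nu\ge M_0^3$. Moreover, $\nu=\Theta(m/k)$, $J=\Theta(\min\{\nu,\log n\})$, and $M\le2\nu/J$.

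For a positive integer $\mu$, let $R(\mu)=2K\mu^{1/d}$. A *site of capacity $\mu$* has a *hub* $c$, which is a location carrying $W$ points, and $J$ *rings*. For $0\le j<J$, ring $j$ consists of at most $\mu$ dumbbells of length $h=2^{-j}$. They lie in the ball of radius $R(\mu)h$ around $c+100R(\mu)h\,\mathbf e$.

There is enough room for these dumbbells. By a volume comparison, a maximal set with pairwise distances greater than $(K+2)h$ in a ball of radius $(K+2)\mu^{1/d}h$ has at least $\mu$ points. We use them as heavy ends, and note that $(K+2)\mu^{1/d}+1\le R(\mu)$. The hub and the other rings are at distance at least $48R(\mu)h$ from ring $j$.

Each instance will have $N$ dumbbells, at most $k$ hubs, and at most $k$ single points. This makes at most $(k+2)W\le m^24^J\le n$ points. We reach exactly $n$ points by adding copies of one hub. If $\Gamma$ is the largest diameter of a site, we place the hubs more than $2(\sqrt n+2)\Gamma$ apart.

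In both instances, at most $k$ locations lie outside the dumbbells, so Lemma 3.2 applies. Furthermore, every hub is at distance more than $2^{-j}$ for $j=J$ from all other locations. By Lemma 2.3, some hub is missing from $S_{1/2}$ with probability at most $k\exp(-m/2)\le0.01$. Hence,
$$\Pr[\text{all hubs belong to }S]\ge0.98.\tag{3}$$
On this event, $s_p$ lies in the same site as $p$ for every $p$.

### 3.3. Proof of Theorem 3.1(a)

Take $k$ sites of capacity $M$, each with $\nu$ dumbbells. Let $R=R(M)$, and let $C$ be the set of hubs. Then $\mathrm{cost}(P,C)\le3N(101R)^2$.

With probability at least $0.96$, all hubs are sampled and the set of all dumbbells is biased. Let $p$ belong to a dumbbell of length $h$ in the site with hub $c$. Then
$$\mathrm D^2(s_p,c)-\mathrm D^2(p,c)\ge2\langle p-c,s_p-p\rangle\ge2Rh\big(100\langle s_p-p,\mathbf e\rangle-\mathrm D(p,s_p)\big).$$
Summing over $p$, we obtain
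$$\mathrm{cost}_w(S,C)-\mathrm{cost}(P,C)\ge2R(5N-3N)=4RN.$$
The relative error is therefore $\Omega(1/R)=\Omega((J/\nu)^{1/d})=\Omega(\gamma)$. □

### 3.4. Proof of Theorem 3.1(b)

Put
$$M'=\min\{\nu,\lceil36\,\nu J^{-2/(d+2)}\rceil\},\qquad R'=R(M').$$
Since $J\le\nu$, we have $M'\ge\nu^{1/3}\ge M_0$. The instance has four kinds of sites.

- There are $q$ congruent *test sites* of capacity $M'$. Ring $0$ holds exactly $M'$ dumbbells, and the other rings are empty.
- There are $q$ *decoy sites* of capacity $M$, each holding $\nu-M'$ dumbbells. One of their hubs receives the additional copies.
- There are $q$ *reference sites*, each consisting of a hub and one further point.
- There are $k-4q$ bare hubs.

The ring of a test site has $\omega=3M'\le W$ points. Let $z$ be their centroid, and let $c$ be the hub. Define
$$H=\frac{W\omega}{W+\omega}\ge\frac\omega2,\qquad G=H\cdot\mathrm D^2(z,c),\qquad G^+=G+\frac{HR'}2.$$
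Then $4900\,\omega R'^2\le G\le101^2HR'^2$. We place the single point of each reference site so that the optimal $1$-means cost of the site is $G^+$.

There are $k-q$ sites, so $q$ centers remain after each site has received one. We show that they should go to the reference sites, but that the sample attracts at least half of them to the test sites.

By Lemma 3.2 and Markov's inequality, at least $q/2$ test sites have a biased ring with probability at least $0.96$. Assume that this event and the event in (3) both occur, which has probability at least $0.94$.

For a site $X$ and $i\ge1$, let $f_X(i)$ be its optimal cost with $i$ centers. Let $f'_X(i)$ be the same quantity for its part of the weighted sample. We call $f_X(i)-f_X(i+1)$ the *$i$th true gain* of $X$, and $f'_X(i)-f'_X(i+1)$ its *$i$th apparent gain*.

**Claim 3.3.** *The first true gain of a test site is $G$. If its ring is biased, its first apparent gain exceeds $G^+$. Apart from the first gains of test sites, all true and apparent gains are at most $G^+$.*

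*Proof.* Let $X$ be a test site, and let $V\le\omega R'^2$ be the cost of its ring with center $z$. Then $f_X(1)=G+V$ and $f_X(2)\le V$. Any two centers of cost at most $V$ include one within $R'$ of the hub and one within $R'$ of some ring point. The latter is then the nearest center for the whole ring. Hence $f_X(2)=V$, and the first true gain is $G$.

If the ring contains no sample, then $f'_X$ vanishes. Otherwise, all ring points move within the ring. In both cases, $f'_X(2)\le\omega R'^2$. So all later gains, true or apparent, are at most $\omega R'^2\le G$.

A biased ring contains a sample, since moving its points to the hub would make every $\Phi_i$ negative. Its centroid moves by a vector $u$ with $\langle u,\mathbf e\rangle\ge1/60$ and $\|u\|\le1$. The first apparent gain is therefore at least
$$H\cdot\mathrm D^2(z+u,c)\ge G+2H\langle z-c,u\rangle\ge G+2HR'\big(\tfrac{100}{60}-1\big)>G^+.$$

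Now let $X$ be a decoy site with hub $c$. If $M'=\nu$, it has cost zero. Otherwise,
$$M'^{\,1+2/d}\ge36\,\nu(\nu/J)^{2/d}\ge9\nu M^{2/d},$$
that is, $M'R'^2\ge9\nu R(M)^2$. Since $c$ is sampled, we have $\mathrm D(s_p,c)\le2\,\mathrm D(p,c)$. Thus,
$$\max\{f_X(1),f'_X(1)\}\le12\cdot101^2\,\nu R(M)^2\le14700\,M'R'^2\le G.\tag{4}$$

Finally, the sample of a reference site is either exact or consists of the hub alone, and a bare hub has cost zero. □

Let $C$ be an optimal solution for the sample. Its weighted cost is at most $n\Gamma^2$, so it has a center within $\sqrt n\,\Gamma$ of every hub. Consequently, every point of a site $X$ has its nearest center within $(\sqrt n+2)\Gamma$ of the hub of $X$. Let $i_X\ge1$ be the number of centers in this ball. The balls are disjoint. Hence the numbers $i_X$ minimize $\sum_Xf'_X(i_X)$ subject to $\sum_Xi_X\le k$, and $\mathrm{cost}(P,C)\ge\sum_Xf_X(i_X)$.

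Suppose that a test site with a biased ring has $i_X=1$. Then a center is unused, or some test site has at least three centers, or some other site has at least two. By Claim 3.3, transferring one such center to $X$ lowers the weighted cost, a contradiction. So at least $q/2$ test sites have $i_X\ge2$.

Let $F=\sum_Xf_X(1)-qG^+$. Giving two centers to each reference site shows that $\mathrm{OPT}\le F$. By (4) and $V\le G$, we have $F\le3qG$. The numbers $i_X$ realize at most $q$ true gains. Each is at most $G^+$, and at least $q/2$ of them equal $G$. Thus $\mathrm{cost}(P,C)\ge F+qHR'/4$, and
$$\frac{\mathrm{cost}(P,C)}{\mathrm{OPT}}-1\ge\frac{HR'}{12G}=\Omega\Big(\frac1{R'}\Big)=\Omega\big(\nu^{-1/d}J^{2/(d(d+2))}\big)=\Omega(\eta).$$
The last step uses $\eta=(k/m)^{1/d}\min\{m/k,\log n\}^{2/(d(d+2))}$. □

## 4. THE UPPER BOUND

In this section, $P$ may lie in a Euclidean space of any dimension. We use only the following property, for some real $d\ge1$.

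**Packing property.** For $0<u\le R$, a subset of $P$ that lies in a ball of radius $R$ and has pairwise distances greater than $u$ has at most $(4R/u)^d$ elements.

In $\mathbb R^d$, this follows from a volume comparison. It also holds if $P$ has doubling dimension at most $d$, that is, if every subset of $P$ can be covered by $2^d$ sets of at most half its diameter. To see this, halve $\lceil\log(2R/u)\rceil$ times.

**Theorem 4.1.** *There is an absolute constant $A$ such that the following holds. Let $P$ have the packing property, and let $m\ge Ak$. With probability at least $9/10$, the output $S$ of AdaptiveCoreset$(P,m)$ has all of the following properties.*

*(a) It is a $(k,A\gamma)$-coreset.*

*(b) It is a $(k,A\eta)$-coreset with offset.*

*(c) For every $\alpha\ge1$, every $\alpha$-approximate $k$-means solution $C$ for the weighted set $S$ satisfies*
$$\mathrm{cost}(P,C)\le\big(1+A\eta+A(\alpha-1)\big)\,\mathrm{OPT}.$$

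In particular, for $0<\varepsilon\le1$, a size of $m\ge k(A/\varepsilon)^{d+2}$ gives $A\eta\le\varepsilon$ for every $n$. Part (a) is known and is included for completeness.

### 4.1. Proof of Theorem 4.1

If $\mathrm{OPT}=0$, the output is exact, so assume $\mathrm{OPT}>0$. The main step, proved in Section 4.2, bounds the error in terms of the elapsed time.

**Lemma 4.2.** *Let $t\ge k/\mathrm{OPT}$ and $\xi=(k/(t\cdot\mathrm{OPT}))^{1/(d+2)}$. With probability at least $0.96$, every set $S$ with $S_{2t}\subseteq S\subseteq P$, equipped with Voronoi weights, is a $(k,O(\xi))$-coreset with offset.*

Two standard arguments convert time into sample size. The first follows Meyerson [2001], and the second follows Har-Peled and Mazumdar [2004].

**Lemma 4.3.** *For all integers $j\ge1$ and all $t\ge0$, we have $\mathbb E[|S_t|]\le j+5t\cdot\mathrm{cost}_j^*(P)$.*

*Proof.* Let $Q$ be a cluster of an optimal solution with $j$ centers. Let $H_Q$ be its cost just after it receives its first sample, or $0$ if it never does. A uniform sample from $Q$ gives expected cost $2\,\mathrm{cost}_1^*(Q)$. Together with Lemma 2.2(a), this shows that $\mathbb E[H_Q]\le5\,\mathrm{cost}_1^*(Q)$. Further samples arrive in $Q$ at rate at most $H_Q$. Summing over the clusters proves the lemma. □

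**Lemma 4.4.** *For $j\ge k$, we have $\mathrm{cost}^*_j(P)=O(\min\{1,(k\log(n)/j)^{2/d}\})\cdot\mathrm{OPT}$.*

*Proof.* Let $u=4(2k\log(n)/j)^{1/d}$. Since $\mathrm{cost}_j^*(P)\le\mathrm{OPT}$, we may assume $u\le1$. Round the distance of each point from its optimal center up to the next value $2^i\sqrt{\mathrm{OPT}/n}$ with integer $i\ge0$. At most $2\log n$ values occur, and the squares of the rounded distances sum to at most $5\,\mathrm{OPT}$.

For each center and each value $R$, choose among the corresponding points a maximal subset with pairwise distances greater than $uR$. This selects at most $2k\log(n)\,(4/u)^d=j$ points. Their cost as centers is at most $5u^2\,\mathrm{OPT}$. □

Let $j=\lfloor m/300\rfloor$. By Lemma 4.4, $\mathrm{cost}_j^*(P)\le B\gamma^2\mathrm{OPT}$ for an absolute constant $B\ge1$. Put $t=j/(B\gamma^2\mathrm{OPT})$. For sufficiently large $A$, we have $t\ge k/\mathrm{OPT}$, and the value $\xi$ in Lemma 4.2 is $O(\eta)$.

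Lemma 4.3 gives $\mathbb E[|S_{2t}|]\le11j$. So $S_{2t}\subseteq S$ with probability at least $0.96$. By Lemma 2.2(b), we have $\mathrm{cost}(P,S)=O(\gamma^2)\,\mathrm{OPT}$ with probability at least $0.98$. These two events and the event of Lemma 4.2 occur together with probability at least $9/10$. In that case, (b) holds.

The triangle inequality in $\ell_2$ gives
$$\Big|\sqrt{\mathrm{cost}(P,C)}-\sqrt{\mathrm{cost}_w(S,C)}\Big|\le\sqrt{\mathrm{cost}(P,S)}=O(\gamma)\sqrt{\mathrm{OPT}},\tag{5}$$
which proves (a).

For (c), let $C^*$ be optimal for $P$. By (5), we have $\mathrm{cost}_w(S,C^*)=O(\mathrm{OPT})$, and hence $\mathrm{cost}(P,C)=O(\alpha)\,\mathrm{OPT}$. Applying (b) to $C$ and to $C^*$ yields
$$\mathrm{cost}(P,C)-\mathrm{OPT}\le(\alpha-1)\,\mathrm{cost}_w(S,C^*)+O(\eta\alpha)\,\mathrm{OPT}.$$
Since $\eta\alpha\le\eta+\alpha-1$, part (c) follows. □

### 4.2. Proof of Lemma 4.2

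We use the process up to time $t$ to define a partition of $P$ into cells. The process from time $t$ to time $2t$ then controls the movement inside each cell. The rest of the argument is deterministic and applies to all center sets at once.

Let $P_i$ be the nonempty clusters of an optimal $k$-means solution, with centers $c_i$ and sizes $n_i$. For $p\in P$, define
$$r_p=\min\big\{r>0:\ t\,r^2\cdot|\{p'\in P:\mathrm D(p,p')\le r\}|\ge1\big\}.$$
These are a variant of the facility location radii of Mettu and Plaxton [2003]. Lemma 2.3 gives $\Pr[\mathrm D(p,S_{s+t})>(1+x)r_p\mid S_s]\le\exp(-x^2)$ for $x>0$. Consequently,
$$\mathbb E[\mathrm D^2(p,S_t)]=O(r_p^2),\qquad\mathbb E[\mathrm D^6(p,S_{2t})\mid S_t]=O(r_p^6).\tag{6}$$

Let $\beta_i^2=\mathrm{cost}(P_i,\{c_i\})/n_i$. At least half of $P_i$ lies within $\sqrt2\beta_i$ of $c_i$. So every $p\in P_i$ satisfies $r_p^2\le2\,\mathrm D^2(p,c_i)+4\beta_i^2+2/(tn_i)$, and
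$$\sum_{p\in P}r_p^2\le6\,\mathrm{OPT}+2k/t\le8\,\mathrm{OPT}.\tag{7}$$

For $p\in P_i$, put
$$b_p=\mathrm D(p,c_i)+\mathrm D(p,S_t)+r_p,\qquad\sigma_i=\Big(\frac1{n_i}\sum_{p\in P_i}b_p^2\Big)^{1/2}>0.$$
Let $\rho_p$ be the least integer power of two that is at least $\max\{b_p,\sigma_i\}$. Using (6) and (7), we obtain
$$\sum_{p\in P_i}\rho_p^2\le8n_i\sigma_i^2,\qquad\mathbb E\Big[\sum_{p\in P}\rho_p^2\Big]=O(\mathrm{OPT}).\tag{8}$$

For each value $R$, choose among the points with $\rho_p=R$ a maximal subset with pairwise distances greater than $R$. Assign every point with $\rho_p=R$ to a chosen point within distance $R$. This partitions $P$ into *cells*. A cell $Q$ has a chosen point $y_Q$ and a radius $R_Q=R$. Put $\theta_Q=|Q|R_Q^2$, so that $\sum_Q\theta_Q=\sum_p\rho_p^2$. The cells depend only on $S_t$.

**Claim 4.5.** *Every cell satisfies $\sum_{p\in Q}r_p^2\le65\,\theta_Q^{d/(d+2)}\,t^{-2/(d+2)}$.*

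*Proof.* Let $u=4R_Q(t\theta_Q)^{-1/(d+2)}$, so that $|Q|u^2=16\,\theta_Q^{d/(d+2)}t^{-2/(d+2)}$. If $u>R_Q$, the claim follows from $r_p\le R_Q$.

Otherwise, the packing property lets us split $Q$ into at most $(t\theta_Q)^{d/(d+2)}$ groups of diameter at most $2u$. In a group of $g$ points, $r_p^2\le4u^2+1/(tg)$. The sum is therefore at most $4|Q|u^2+(t\theta_Q)^{d/(d+2)}/t$, which is the stated bound. □

Let $V_Q=\mathrm{cost}(Q,S_{2t})$ and $\kappa=(d+2)/d\le3$. Minkowski's inequality, (6), and Claim 4.5 give
$$\mathbb E[V_Q^\kappa\mid S_t]=O\Big(\Big(\sum_{p\in Q}r_p^2\Big)^\kappa\Big)=O(\theta_Q\,t^{-2/d}).$$
By (8) and Markov's inequality, with probability at least $0.96$ we have both
$$\sum_{p\in P}\rho_p^2=O(\mathrm{OPT})\qquad\text{and}\qquad\sum_QV_Q^\kappa=O(\mathrm{OPT}\cdot t^{-2/d}).\tag{9}$$

Assume (9) from now on. Fix any $S\supseteq S_{2t}$, and write $v_p=\mathrm D(p,S)$. The next claim says that the movement is small near any $k$ prescribed positions and scales. An *anchor* is a pair $(z,\delta)$ of a point $z$ and a number $\delta>0$.

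**Claim 4.6.** *Let at most $k$ anchors and numbers $\lambda_p\ge0$ be given. Suppose that every $p$ with $\lambda_p>0$ has an anchor $(z,\delta)$ such that*
$$\mathrm D(p,z)\le7\rho_p\qquad\text{and}\qquad\lambda_p\le\delta/\rho_p\le7.$$
*Then $\sum_{p}\lambda_p^2v_p^2=O(\xi^2\,\mathrm{OPT})$.*

*Proof.* Let $\lambda_Q=\max_{p\in Q}\lambda_p$. If $\lambda_Q>0$, charge it to the anchor of a point attaining the maximum.

A cell of radius $R$ that is charged to $(z,\delta)$ has $R\ge\delta/7$, $\lambda_Q\le\delta/R$, and $\mathrm D(y_Q,z)\le8R$. By the packing property, there are at most $32^d$ such cells for each $R$. Summing over the powers of two gives $\sum_Q\lambda_Q\le14\cdot32^dk$. Since $\lambda_Q\le7$, it follows that $\sum_Q\lambda_Q^{d+2}\le2^{O(d)}k$.

By Hölder's inequality and (9),
$$\sum_p\lambda_p^2v_p^2\le\sum_Q\lambda_Q^2V_Q\le\Big(\sum_Q\lambda_Q^{d+2}\Big)^{\frac2{d+2}}\Big(\sum_QV_Q^\kappa\Big)^{\frac d{d+2}}=O\Big((k/t)^{\frac2{d+2}}\,\mathrm{OPT}^{\frac d{d+2}}\Big).$$
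The last expression is $O(\xi^2\,\mathrm{OPT})$. □

We now subtract the cost of a reference solution, a device familiar from sampling-based coresets [Feldman and Langberg 2011]. Define the offset
$$\Delta=\sum_i\sum_{p\in P_i}\big(\mathrm D^2(p,c_i)-\mathrm D^2(s_p,c_i)\big).$$
Let $C$ be any set of at most $k$ centers. The function
$$F_i(x)=\mathrm D^2(x,C)-\mathrm D^2(x,c_i)=\min_{c\in C}\big(\|c-c_i\|^2-2\langle x-c_i,c-c_i\rangle\big)$$
is a minimum of affine functions.

For $p\in P_i$, take a center of $C$ nearest to $p$ and one nearest to $s_p$. Let $c(p)$ be the one of these two that is farther from $c_i$, and put $g_p=\mathrm D(c(p),c_i)$. The affine functions attaining the minimum at $p$ and at $s_p$ have gradients of length at most $2g_p$. Hence $|F_i(p)-F_i(s_p)|\le2v_pg_p$, and
$$|\mathrm{cost}(P,C)-\mathrm{cost}_w(S,C)-\Delta|\le2\sum_{p\in P}v_pg_p.\tag{10}$$

Let $a_i=\mathrm D(c_i,C)$. A center nearest to a point $x$ lies within $a_i+2\,\mathrm D(x,c_i)$ of $c_i$. Both $p$ and $s_p$ lie within $b_p\le\rho_p$ of $c_i$. Thus,
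$$g_p\le a_i+2\rho_p.\tag{11}$$
Let $P'$ consist of the points $p\in P_i$, over all $i$, with $g_p\le3a_i$. Let $P''=P\setminus P'$. We bound the two parts of (10) separately.

**Claim 4.7.** *$\sum_{p\in P'}v_pg_p=O(\xi)\cdot\mathrm{cost}(P,C)$.*

*Proof.* Apply Claim 4.6 with the anchors $(c_i,\sigma_i)$ and with $\lambda_p=\sigma_i/\rho_p$ for $p\in P_i$. The Cauchy–Schwarz inequality and (8) give
$$\sum_i\sum_{p\in P_i}v_pa_i\le\Big(\sum_p\lambda_p^2v_p^2\Big)^{1/2}\Big(\sum_i\frac{a_i^2}{\sigma_i^2}\sum_{p\in P_i}\rho_p^2\Big)^{1/2}\le O(\xi)\sqrt{\mathrm{OPT}}\,\Big(8\sum_in_ia_i^2\Big)^{1/2}.$$
Since $a_i\le\mathrm D(p,c_i)+\mathrm D(p,C)$ for all $p\in P_i$, we have $\sum_in_ia_i^2\le2\,\mathrm{OPT}+2\,\mathrm{cost}(P,C)$. The claim follows from $\mathrm{OPT}\le\mathrm{cost}(P,C)$. □

**Claim 4.8.** *$\sum_{p\in P''}v_pg_p=O(\xi)\cdot\mathrm{OPT}$.*

*Proof.* List $C$ in farthest-first order $z_1,z_2,\ldots$ [Gonzalez 1985]. That is, for $j\ge2$, the point $z_j$ maximizes the distance to $\{z_1,\dots,z_{j-1}\}$. Call this distance $\delta_j$. We use the anchors $(z_j,\delta_j)$ with $j\ge2$.

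Let $p\in P''\cap P_i$. From $g_p>3a_i$ and (11), we get $a_i<\rho_p$ and $g_p<3\rho_p$. Let $\hat c\in C$ be nearest to $c_i$, and put $\ell=\mathrm D(c(p),\hat c)$. Then
$$0<\tfrac23g_p\le\ell<4\rho_p,$$
and both $c(p)$ and $\hat c$ lie within $4\rho_p$ of $p$.

Take the shortest prefix of the list that has a point within $\ell/3$ of every member of $C$. Each $z_j$ with $j\ge2$ in this prefix has $\delta_j>\ell/3$. Choose prefix points within $\ell/3$ of $c(p)$ and of $\hat c$. They are distinct and at most $5\ell/3$ apart. So the later one, say $z_j$, satisfies
$$g_p/5\le\ell/3<\delta_j\le5\ell/3\le7\rho_p,\qquad\mathrm D(p,z_j)\le4\rho_p+\ell/3\le7\rho_p.$$

Claim 4.6 therefore applies with $\lambda_p=g_p/(5\rho_p)$ on $P''$ and $\lambda_p=0$ elsewhere. By the Cauchy–Schwarz inequality and (9),
$$\sum_{p\in P''}v_pg_p\le5\Big(\sum_p\lambda_p^2v_p^2\Big)^{1/2}\Big(\sum_p\rho_p^2\Big)^{1/2}=O(\xi)\cdot\mathrm{OPT}.\qquad\square$$

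By Claims 4.7 and 4.8, the right-hand side of (10) is $O(\xi)\cdot\mathrm{cost}(P,C)$. Neither $\Delta$ nor the event (9) depends on $C$. This proves Lemma 4.2. □

## 5. THE STREAMING SETTING

StreamKM++ processes its input by merge-and-reduce. Suppose that the stream has length $n=2^Lm$. The blocks of $m$ consecutive points form the leaves of a complete binary tree. At each inner node, the summaries of the two children are united and reduced to at most $m$ weighted points. We consider the version that uses AdaptiveCoreset for each reduction, with weights read as multiplicities.

**Corollary 5.1.** *Under the assumptions of Theorem 3.1, let $n/m$ be a power of two. The instances of that theorem can be ordered so that its conclusions hold for the final summary of this streaming algorithm.*

*Proof.* The dumbbells contain at most $W\le n/2$ points in total. Put $\lceil N/2\rceil$ of them into the first half of the stream and the others into the second half. Fill both halves with the remaining points.

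Each half occupies at most $N+1+k\le m$ locations. AdaptiveCoreset reproduces such a multiset exactly, so every reduction below the root is lossless. The reduction at the root is a run of AdaptiveCoreset$(P,m)$. □

Theorem 4.1 concerns a single reduction. We do not claim that its independence of $n$ extends to repeated reductions.
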